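\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{natbib, enumerate, mathtools, amsthm, amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\Xset}{\mathcal{X}}
\newcommand{\Sset}{\mathbb{S}}
\newcommand{\Dset}{\mathbb{D}}
\newcommand{\Mset}{\mathbb{M}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Pfrak}{\mathfrak{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\CRPS}{\mathrm{CRPS}}
\newcommand{\ProofItem}[1]{\medskip\noindent\textbf{#1}}

\title{\bf A Short Proof of Consistency for\\ CRPS-Based Targeted Sequential Design}
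\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian Process (GP) models allow expensive experiments to be placed where they are expected to remove the most uncertainty. Friedli, Gautier, Broccard and Ginsbourger measure this uncertainty by the integrated threshold-weighted Continuous Ranked Probability Score (CRPS). They obtain consistency of the resulting designs by showing that an underlying loss is regular and then applying a general convergence theory. We give a direct proof from two elementary facts. The expected gain of an observation controls its covariance with the prediction error of an excursion indicator, and this error has the same sign as the response minus the threshold. The argument needs neither kriging formulas nor convergence of Gaussian measures. We also recover regularity of the loss, under a necessary and sufficient condition on the weighting measure that admits the indicator weight of infinite mass.
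\end{abstract}

\section{Introduction}

In Gaussian Process (GP) modeling, an unknown function $f:\Xset\to\Rset$ is treated as a sample path of a random process $\xi$ \citep{rasmussen2006}. The posterior distribution then indicates which evaluations are worth their cost. Stepwise Uncertainty Reduction (SUR) strategies summarize the posterior by a number $H_n$ and choose the next input to make the expectation of $H_{n+1}$ as small as possible. For an excursion set $\{x: f(x)\geq t\}$, a standard summary is the Integrated Bernoulli Variance \citep[IBV;][]{bect2012}. Since such strategies look only one step ahead, their consistency, meaning that $H_n\to0$ almost surely, requires proof.

Scoring rules \citep{gneiting2007} supply further summaries. \citet{friedli2025} use the threshold-weighted Continuous Ranked Probability Score \citep[CRPS;][]{matheson1976, gneiting2011}, which amounts to integrating the IBV over thresholds against a weighting measure $\gamma$. Their Theorems~1--3 are formulas for the score and the acquisition criteria. Their main theoretical result is Theorem~4, in Part~D of their supplement: the associated loss is regular, and every quasi-SUR design is consistent.

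The existing proof adapts the treatment of the IBV by \citet{bect2019}, which \citet{stange2024} have extended to vector-valued processes. It checks six regularity conditions and then invokes the general consistency theorem of \citet{bect2019}. That theorem in turn relies on the uniform convergence of posterior means and covariances to those of a limiting Gaussian measure, and on a passage to the limit in the maximal expected gain. To our knowledge, this is the only earlier route to the result. For active learning with proper scores in classification, see \citet{tan2021}.

Our contribution is a proof of consistency that uses neither the general theorem nor the regularity conditions. We follow one scalar quantity, the prior covariance between $\xi(x)$ and the error made in predicting $\one\{\xi(u)\geq v\}$. The SUR rule drives this covariance to zero, and at $x=u$ it can only vanish if the error does. The only limit theorems needed are the textbook ones for integrals and real-valued martingales. Regularity is part of the original statement, so we prove it as well, separately and briefly.

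Several ingredients are borrowed. The supermartingale property of $H_n$, and the resulting decay of the expected gains, come from \citet{bect2019}. Lemma~\ref{lem:gain} is a form of the classical bound of a squared correlation by the correlation ratio. The sign argument in Lemma~\ref{lem:sign} is the one behind Chebyshev's covariance inequality and its equality case \citep[see also][]{lehmann1966}. What we add is the observation that these facts suffice.

Section~\ref{sec:gp} fixes the model, and Section~\ref{sec:crps} recalls the CRPS-based criteria. Section~\ref{sec:main} contains the theorem and its proof, and Section~\ref{sec:disc} discusses its scope.

\section{Gaussian Process Modeling and Sequential Design}
\label{sec:gp}

\subsection{Gaussian process modeling and excursion probabilities}

We work under the assumptions of \citet{bect2019} and \citet{friedli2025}:
\begin{enumerate}[i)]
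\item $\Xset$ is a compact metric space,
\item $\xi$ is a GP on $\Xset$ with continuous sample paths,
\item the noise level $\tau:\Xset\to[0,\infty)$ is continuous.
\end{enumerate}
The mean and covariance functions of $\xi$ are then continuous, so $x\mapsto\xi(x)$ is continuous in $L^2(\Prob)$. An evaluation at $x$ in step $n$ returns
\[
 Z_n(x)=\xi(x)+\tau(x)U_n,
\]
where the $U_n$ are i.i.d.\ $\Ncal(0,1)$ and independent of $\xi$. A sequential design is a sequence $(X_n)_{n\geq1}$ in which $X_{n+1}$ is measurable with respect to $\Fcal_n=\sigma(X_i,Z_i(X_i):i\leq n)$. Here $\Fcal_0$ is trivial, and we put $\Fcal_\infty=\sigma(\bigcup_n\Fcal_n)$. Note that $U_{n+1}$ is independent of $\sigma(\xi)\vee\Fcal_n$.

Let $\Sset=C(\Xset)$, and let $\Mset$ be the set of Gaussian measures on $\Sset$, including the degenerate ones. For any probability measure $\nu$ on $\Sset$, the excursion probability is
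\[
 p_\nu(u,v)=\nu\{f: f(u)\geq v\},\qquad (u,v)\in\Xset\times\Rset .
\]
It is jointly measurable in $(\nu,u,v)$, because $\{(f,u,v):f(u)\geq v\}$ is closed.

\subsection{Targeted sequential design}

Let $\Hcal$ be a non-negative measurable functional of $\nu$. For a $\sigma$-algebra $\Ocal$ of events, let $\nu_\Ocal$ be a regular conditional distribution of $\xi$ given $\Ocal$, which exists since $\Sset$ is Polish. We write $H_\Ocal=\Hcal(\nu_\Ocal)$ and abbreviate the index $\Fcal_n$ to $n$. The SUR criterion is
\[
 J_n(x)=\E\big[H_{\Fcal_n\vee\sigma(Z_{n+1}(x))}\,\big|\,\Fcal_n\big],
\]
taken in its usual jointly measurable version, for which $J_n(X_{n+1})=\E[H_{n+1}\mid\Fcal_n]$. A design is \emph{quasi-SUR} if there are real numbers $\varepsilon_n\to0$ such that $J_n(X_{n+1})\leq\inf J_n+\varepsilon_n$ from some index $n_0$ onward. We will only use the averaged inequality
\begin{equation}
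\label{eq:sur}
 \E H_{n+1}\leq \E J_n(x)+\varepsilon_n,\qquad x\in\Xset,\ n\geq n_0 .
\end{equation}

\section{Threshold-weighted CRPS for Sequential Design}
\label{sec:crps}

\subsection{Threshold-weighted CRPS}

Let $\gamma$ be a $\sigma$-finite Borel measure on $\Rset$. The score of a CDF $F$ at an outcome $y$, and its mean when $y$ is drawn from $F$, are
\[
 \CRPS_\gamma(F,y)=\int\big(F(v)-\one\{y\leq v\}\big)^2\,\dd\gamma(v),
 \qquad
 \CRPS_\gamma(F)=\int F(1-F)\,\dd\gamma .
\]
The two weights of \citet{friedli2025} are Lebesgue measure on $[t,\infty)$, denoted by $\gamma_1$, and $\gamma_2=\Ncal(t,\sigma_\gamma^2)$. Their formulas for these weights play no role in our proof; Appendix~\ref{app} derives them for completeness.

\subsection{SUR selection criteria}

Let $\mu\neq0$ be a finite measure on a countably generated $\sigma$-algebra of $\Xset$ containing the Borel sets, and put $\rho=\mu\otimes\gamma$. Integrating the expected score of the Gaussian marginals over $\Xset$ gives the uncertainty functional
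\begin{equation}
\label{eq:H}
 \Hcal(\nu)=\int_{\Xset\times\Rset}p_\nu(1-p_\nu)\,\dd\rho .
\end{equation}
Let $\Dset$ be the set of $[0,1]$-valued elements of $L^2(\rho)$. For $f\in\Sset$ and $d\in\Dset$, the associated loss and risk are
\begin{equation}
\label{eq:L}
 L(f,d)=\int\big(\one\{f(u)\geq v\}-d(u,v)\big)^2\,\dd\rho(u,v),
 \qquad
 \overline L_\nu(d)=\int L(f,d)\,\nu(\dd f).
\end{equation}
The maximal expected gain is $\Gcal(\nu)=\sup_x\,(H_0-J_0(x))$, computed for $\xi\sim\nu$. Finally, $\Pfrak(\xi)$ denotes the family of those conditional distributions $\nu_\Ocal$ that take values in $\Mset$.

The loss is \emph{regular} in the sense of Definition~3.18 of \citet{bect2019} if its Bayes risk $\inf_d\overline L_\nu(d)$ is $\Hcal(\nu)$ and the following conditions hold:
\begin{enumerate}[a)]
\item $\Dset$ is separable;
\item $L(\cdot,d)$ is measurable for each $d\in\Dset$;
\item $\overline L_\nu$ is finite and continuous on $\Dset$ for each $\nu\in\Mset$;
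\item for each continuous GP $\xi$, the family $(\Hcal(\nu))_{\nu\in\Pfrak(\xi)}$ is uniformly integrable;
\item for each continuous GP $\xi$, if $\nu_n,\nu_\infty\in\Pfrak(\xi)$ and the mean and covariance functions of $\nu_n$ a.s.\ converge uniformly to those of $\nu_\infty$, then $\Hcal(\nu_n)\to\Hcal(\nu_\infty)$ a.s.;
\item $\Hcal$ and $\Gcal$ have the same zeros in $\Mset$.
\end{enumerate}
The definition allows a term $\int L_0\,\dd\nu$ to be subtracted from $\Hcal$ in d) and e); we take $L_0=0$.

Condition c) restricts the weight. Let $\Phi$ be the standard Gaussian CDF. If $\nu$ is the law of a constant function with $\Ncal(M,M^2)$ value, then $\overline L_\nu(0)=\mu(\Xset)\int\Phi(1-v/M)\,\dd\gamma(v)$. Hence $L$ can only be regular if
\begin{equation}
\label{eq:W}
 \int\Phi(1-v/M)\,\dd\gamma(v)<\infty\qquad\text{for all }M>0 .
\end{equation}
This holds for $\gamma_1$ and for every finite measure, in particular for $\gamma_2$.

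\section{Consistency of the SUR Strategy}
\label{sec:main}

\begin{theorem}
\label{thm:main}
Let $\Hcal$ and $L$ be given by \eqref{eq:H} and \eqref{eq:L}.
\begin{enumerate}[(A)]
\item If $H_0<\infty$, then $H_n\to0$ almost surely and in $L^1$ for every quasi-SUR design.
\item If \eqref{eq:W} holds, then $L$ is regular. In particular, $H_0<\infty$ and (A) applies.
\end{enumerate}
\end{theorem}

For a $\sigma$-algebra $\Ocal$, define the prediction error
\[
 R_\Ocal(u,v)=\one\{\xi(u)\geq v\}-p_{\nu_\Ocal}(u,v).
\]
We usually omit the argument $(u,v)$. The error is bounded by $1$ and orthogonal to all square-integrable $\Ocal$-measurable variables. In particular, $\E R_\Ocal=0$ and $\E R_\Ocal^2\leq\E R_0^2$. By Tonelli's theorem,
\begin{equation}
\label{eq:HR}
 \E H_\Ocal=\int\E R_\Ocal^2\,\dd\rho\leq H_0 .
\end{equation}

\begin{lemma}
\label{lem:gain}
Suppose that $H_0<\infty$, and let $C_x=\E\,\xi(x)^2+\tau(x)^2$. For all $n\geq0$ and $x\in\Xset$,
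\[
 \int\big(\E[R_n\,\xi(x)]\big)^2\,\dd\rho\leq C_x\big(\E H_n-\E J_n(x)\big).
\]
\end{lemma}

\begin{proof}
Put $Z=Z_{n+1}(x)$ and $R'=R_{\Fcal_n\vee\sigma(Z)}$. Then $R_n$ is orthogonal to $U_{n+1}$, while $R'$ is orthogonal to $Z$ and to $R_n-R'$. By Cauchy--Schwarz,
\[
 \big(\E[R_n\,\xi(x)]\big)^2=\big(\E[(R_n-R')Z]\big)^2
 \leq C_x\,\E(R_n-R')^2=C_x\big(\E R_n^2-\E R'^2\big).
\]
Integrate with respect to $\rho$ and use \eqref{eq:HR}.
\end{proof}

\begin{lemma}
\label{lem:sign}
Suppose that, for each $x\in\Xset$, we have $\E[R_\Ocal\,\xi(x)]=0$ $\rho$-almost everywhere. Then $\E R_\Ocal^2=0$ $\rho$-almost everywhere.
\end{lemma}

\begin{proof}
Outside a single $\rho$-null set, the equality holds for all $x$ in a countable dense subset of $\Xset$, and hence for all $x$ by $L^2$-continuity. Fix $(u,v)$ outside this null set, write $R=R_\Ocal(u,v)$ and take $x=u$. Since $\E R=0$,
\[
 \E\big[R\,(\xi(u)-v)\big]=0 .
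\]
But $R\geq0$ on $\{\xi(u)\geq v\}$ and $R\leq0$ on $\{\xi(u)<v\}$. The integrand is thus non-negative, so it vanishes a.s., which forces $R=0$ a.s.\ on $\{\xi(u)<v\}$. Therefore $R\geq0$ a.s., and $\E R=0$ gives $R=0$ a.s.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(A)]
By the law of total variance, $(H_n)$ is a non-negative supermartingale. It therefore converges a.s., and by Fatou's lemma it suffices to show that $\E H_n\to0$.

For each $(u,v)$, L\'evy's upward theorem gives $R_n\to R_\infty$ a.s.\ and in $L^2(\Prob)$. For each $x$, Fatou's lemma, Lemma~\ref{lem:gain} and \eqref{eq:sur} yield
\[
 \int\big(\E[R_\infty\,\xi(x)]\big)^2\,\dd\rho
 \leq C_x\liminf_{n\to\infty}\big(\E H_n-\E H_{n+1}+\varepsilon_n\big)=0,
\]
because $\E H_n$ decreases to a finite limit. By Lemma~\ref{lem:sign}, $\E R_n^2\to\E R_\infty^2=0$ $\rho$-almost everywhere. Dominated convergence in \eqref{eq:HR}, with bound $\E R_0^2$, gives $\E H_n\to0$.
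\end{proof}

This completes the proof of consistency. We turn to the assertion about the loss.

\begin{proof}[Proof of Theorem~\ref{thm:main}(B)]
If the mean and standard deviation functions of $\nu\in\Mset$ are at most $M$, with $M>0$, then
\begin{equation}
\label{eq:env}
 p_\nu(u,v)\leq2\,\Phi(1-v/M).
\end{equation}
Indeed, the right side is at least $1$ for $v\leq M$, and $p_\nu(u,v)\leq\Phi((M-v)/M)$ for $v>M$. By \eqref{eq:W}, this bound is $\rho$-integrable. Hence $p_\nu\in\Dset$ and $\Hcal(\nu)<\infty$.

\ProofItem{a)--c)}
The measure $\rho$ is $\sigma$-finite on a countably generated $\sigma$-algebra, which gives a). Tonelli's theorem gives b) and the decomposition $\overline L_\nu(d)=\Hcal(\nu)+\|p_\nu-d\|_{L^2(\rho)}^2$. This proves c) and identifies the Bayes risk as $\Hcal$. Taking $\nu=\delta_f$ shows that $L$ is finite.

\ProofItem{d)}
We have $\Hcal(\nu_\Ocal)\leq\overline L_{\nu_\Ocal}(0)=\E[L(\xi,0)\mid\Ocal]$. The variable $L(\xi,0)$ is integrable by c), so its conditional expectations are uniformly integrable.

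\ProofItem{e)}
For fixed $(u,v)$, we claim that $p_{\nu_n}(u,v)\to p_{\nu_\infty}(u,v)$ a.s. If $\xi(u)$ is a.s.\ constant, all these terms are a.s.\ equal. Otherwise, $\E\,\nu_\infty\{f:f(u)=v\}=\Prob(\xi(u)=v)=0$. Almost surely, the Gaussian marginals at $u$ then converge weakly to a law without an atom at $v$, and the claim follows. By Fubini's theorem, a.s.\ $p_{\nu_n}\to p_{\nu_\infty}$ $\rho$-almost everywhere. Uniform convergence provides a finite random $M$ for which \eqref{eq:env} holds for all $\nu_n$, so dominated convergence gives e).

\ProofItem{f)}
We have $0\leq\Gcal\leq\Hcal$ by \eqref{eq:HR}. If $\Gcal(\nu)=0$, then Lemmas~\ref{lem:gain} and~\ref{lem:sign}, with $\xi\sim\nu$, $n=0$ and $\Ocal=\Fcal_0$, give $\Hcal(\nu)=0$.
\end{proof}

\citet{friedli2025} complement their theorem with the convergence of the soft and hard classifiers. This also follows from the proof of (A).

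\begin{proposition}
Suppose that $H_0<\infty$, and let $p_n=p_{\nu_{\Fcal_n}}$. For every quasi-SUR design,
\[
 \int\big(\one\{\xi(u)\geq v\}-p_n\big)^2\,\dd\rho\to0
 \quad\text{and}\quad
 \int\big(\one\{\xi(u)\geq v\}-\one\{p_n\geq\tfrac12\}\big)^2\,\dd\rho\to0,
\]
almost surely and in $L^1$.
\end{proposition}

\begin{proof}
Both integrands are at most $4R_n^2$, and we have shown that $R_n\to0$ $(\Prob\otimes\rho)$-almost everywhere. Since $R_n=R_0-\E[R_0\mid\Fcal_n]$, Doob's inequality gives $\E\sup_nR_n^2\leq9\,\E R_0^2$. Thus $\sup_nR_n^2$ is $(\Prob\otimes\rho)$-integrable, and in particular a.s.\ $\rho$-integrable. Both modes of convergence follow by dominated convergence.
\end{proof}

\section{Discussion and Conclusions}
\label{sec:disc}

The simplification comes from averaging over the data before passing to the limit. The covariance $\E[R_n\,\xi(x)]$ is deterministic and linear in $R_n$, so its limit is immediate. The expected gain is a nonlinear functional of a random measure, and passing to its limit is what calls for the general theory. The same covariance replaces the kriging computation in the earlier proof of condition f). Our verification of a)--c) is the routine one of \citet{bect2019} and \citet{friedli2025}, and d) uses the domination argument of the former. Step e) condenses their analysis of degenerate limits into a statement about atoms.

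The shorter proof also covers more cases. The regularity proof of \citet{friedli2025} uses a uniform bound on $L$, which exists only for finite $\gamma$, whereas Theorem~\ref{thm:main} includes their indicator weight $\gamma_1$. Part (A) further applies to the unweighted CRPS, for which $L$ is infinite but $H_0=\pi^{-1/2}\int\sqrt{\operatorname{Var}\xi(u)}\,\dd\mu(u)$ is finite. The choice $\gamma=\delta_t$ gives the consistency of the IBV strategy, due to \citet{bect2019}. Finally, the proof of (A) does not depend on Gaussianity. It holds unchanged for any $L^2$-continuous process with paths in $\Sset$ and any i.i.d.\ centered $U_n$ of unit variance that are independent of it. As in the earlier work, the prior is fixed and convergence is almost sure under that prior.

\appendix

\section{Formulas for the threshold-weighted CRPS}
\label{app}

We derive Theorems~1--3 of \citet{friedli2025} in compact form. The use of independent copies is theirs. Let $F=\Ncal(m,\sigma^2)$ with $\sigma>0$, and put $a=(t-m)/\sigma$, $b=(\max(y,t)-m)/\sigma$ and $w=\sigma_\gamma^2$. With $\phi=\Phi'$, differentiation shows that
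\[
 \Psi(z):=z\Phi(z)^2+2\phi(z)\Phi(z)-\pi^{-1/2}\Phi(\sqrt2\,z)=\int_{-\infty}^z\Phi(r)^2\,\dd r .
\]
Let $Q(c_1,c_2;s_1,s_2,r)$ be the probability of $(-\infty,0]^2$ under the bivariate Gaussian law with means $c_i$, variances $s_i$ and covariance $r$. Let $N,\widetilde N,V\sim\Ncal(0,1)$ and $T\sim\gamma_2$ be independent. For $\alpha\in\Rset$, write $F_V=\Ncal(m+\alpha V,\sigma^2)$. The pointwise criteria correspond to $\alpha=0$. With $m_n$ and $k_n$ the posterior mean and covariance, the SUR integrand at $u$ for a candidate $x$ corresponds to
\[
 m=m_n(u),\qquad \sigma^2=k_{n+1}(u,u),\qquad
 \alpha=k_n(x,u)\big/\sqrt{k_n(x,x)+\tau(x)^2}.
\]

\begin{proposition}
With $s=\sigma^2+w$,
\begin{align}
 \CRPS_{\gamma_1}(F,y)&=\sigma\big[b(2\Phi(b)-1)+2\phi(b)-\pi^{-1/2}-\Psi(a)\big],\label{f1}\\
 \CRPS_{\gamma_1}(F)&=\sigma\big[\Psi(a)-a\Phi(a)-\phi(a)+\pi^{-1/2}\big],\label{f2}\\
 \CRPS_{\gamma_2}(F,y)&=Q(m-t,m-t;s,s,w)\notag\\
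 &\qquad-2Q(m-t,y-t;s,w,w)+\Phi\big((t-y)/\sigma_\gamma\big),\label{f3}\\
 \E\,\CRPS_{\gamma_1}(F_V)&=\sigma\,\E\big(\widetilde N-\max(N,a-\alpha V/\sigma)\big)_+,\label{f4}\\
 \E\,\CRPS_{\gamma_2}(F_V)&=Q(m-t,t-m;s+\alpha^2,s+\alpha^2,-w-\alpha^2).\label{f5}
\end{align}
\end{proposition}

\begin{proof}
Splitting the defining integral at $\max(y,t)$ gives $\sigma[\Psi(b)-\Psi(a)+\Psi(-b)]$, which is \eqref{f1}. The bracket in \eqref{f2} has derivative $-\Phi(a)(1-\Phi(a))$ and tends to $0$ as $a\to\infty$, so it equals $\int_a^\infty\Phi(1-\Phi)$.

Put $A=m+\alpha V+\sigma N$ and $B=m+\alpha V+\sigma\widetilde N$. For $\alpha=0$, expanding the square gives
\[
 \CRPS_{\gamma_2}(F,y)=\Prob(A\leq T,B\leq T)-2\,\Prob(A\leq T,y\leq T)+\Prob(y\leq T),
\]
which is \eqref{f3}. For any $\alpha$, the variables $A$ and $B$ are independent draws from $F_V$ given $V$, so
\[
 \E\,\CRPS_\gamma(F_V)=\int\Prob(A\leq v<B)\,\dd\gamma(v).
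\]
The right side is $\E(B-\max(A,t))_+$ for $\gamma_1$ and $\Prob(A\leq T<B)$ for $\gamma_2$. These are \eqref{f4} and \eqref{f5}.
\end{proof}

\end{document}
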